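# The Price of Static Ratios in Data-Aware Gradient Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-aware compression methods such as DAGC divide the uplink among $n$ workers according to their data volumes and reuse that split for every budget. We determine how good a reusable split can be. Its *price* is the largest factor, over all target accuracies, by which it needs more traffic than a split tuned to the target. Each split may use the best interactive protocol. We consider smooth, strongly convex problems with a fixed condition number, exact local gradients and dimension tending to infinity. For every profile of data volumes, the least price equals an explicit quantity $\Psi$ up to constant factors, and an explicit split achieves this. If the volumes differ by a factor of at most $S$, the worst-case price is $\Omega(S^{2/3})$ for DAGC, $\Theta(\sqrt S)$ for the best power rule, and $\Theta(\log S)$ for the best split. A schedule with $m$ phases has optimal price $\Theta(1+\Psi/m)$. For condition number one, which is weighted gradient aggregation, we obtain sharp constants: the worst-case price is $\ln n+\mathcal O(1)$, and the price under Zipf's law is $(\frac12+o(1))\ln\ln n$.**

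***Index Terms*—Distributed Machine Learning, Non-IID, Gradient Compression, Communication Lower Bounds**

## I. Introduction

Workers in distributed learning often hold very different amounts of data. Lu et al. [1] use this fact to allocate communication. They bound the convergence of distributed SGD with error feedback (D-EF-SGD) in terms of the training weights $p_i$ and compression ratios $\delta_i$. Minimizing the bound gives DAGC, in which $\delta_i$ is essentially proportional to $p_i^{2/3}$.

A distinctive feature of DAGC is that the split is computed once. It stays fixed during training, and a new budget only rescales it [1, Sec. IV-E]. This is possible because the dominant term $\Phi$ of the bound is homogeneous in the ratios. One might hope that a better algorithm and a better formula would give a reusable split that is close to optimal at every accuracy.

We show that such a split need not exist, and we identify the profiles for which it does. At coarse accuracy, bits should be shared in proportion to the data volumes. At very fine accuracy, they should be shared equally. In between, the demand moves from large workers to small ones and may pass through many disjoint groups. A static split must reserve capacity for all of them.

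Our contributions are listed below. They concern smooth, strongly convex problems with exact local gradients, in the limit of large dimension. Hidden constants may depend on the condition number $\kappa$.

- We prove that the best static split has price $\Theta(\Psi)$ for every profile, where
$$\Psi=\sum_{i=1}^n\ \sup_{c>0}\frac{\operatorname{arsinh}(cp_i)}{\sum_j\operatorname{arsinh}(cp_j)}.$$
The lower bound allows arbitrary encoding, interaction and local computation.
- We compare rules in terms of the skew ratio $S=\max_i p_i/\min_i p_i$. DAGC can have price $\Omega(S^{2/3})$. Normalizing the summands of $\Psi$ gives price $\mathcal O(1+\log S)$, which is optimal in the worst case.
- We show that $\Theta(\Psi)$ phases are necessary and sufficient for a schedule of splits to have constant price.
- For $\kappa=1$, we find the worst-case price up to an additive constant. For power-law volumes $p_i\propto i^{-s}$, we find a transition at $s=1$ and the exact leading constant for every $s\ge1$.

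These results judge a split by the best protocol that can use it. They do not contradict the minimization of $\Phi$ in [1], which concerns a bound for one algorithm.

Sec. II defines the model and Sec. III gives intuition. Sec. IV contains the general theorems and their proofs. Sec. V treats power laws, Sec. VI covers earlier work, and Sec. VII concludes.

## II. Preliminaries

**Distributed ML:** Worker $i$ knows $f_i:\mathbb R^d\to\mathbb R$, and the server seeks a minimizer $\mathbf x^*$ of $f=\sum_i p_if_i$. The weights are proportional to the data volumes, with $p_1\ge\dots\ge p_n>0$ and $\sum_i p_i=1$. We write $S=p_1/p_n$ and $H_n=\sum_{i\le n}1/i$.

**Protocols:** At each step, the server either stops or names a worker, using public randomness and the bits sent so far. That worker uploads one bit, which may also depend on its objective and private randomness. The downlink is free. The *transcript* $\Pi$ consists of the public randomness and all uploaded bits. It determines the output $\hat{\mathbf x}$.

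**Budgets:** We measure traffic in nats per coordinate; one bit is $\ln2$ nats. A vector $\mathbf b\in\mathbb R_{\ge0}^n$ *attains* $\epsilon$ if, as $d\to\infty$, there are protocols with error at most $\epsilon+o(1)$ in which worker $i$ never uploads more than $(b_i+o(1))d$ nats. The error is defined in Sec. IV-A. The limit in $d$ is always taken first.

**Static splits:** A *split* is a probability vector $\pi$ on the workers. As in [1], a compression ratio is compressed size divided by uncompressed size. Fixed ratios therefore give budgets $B\pi$, where $\pi_i=\delta_i/\sum_j\delta_j$ and $B$ is proportional to the number of iterations. Define
$$B_\pi(\epsilon)=\inf\{B:B\pi\text{ attains }\epsilon\},\qquad B_*(\epsilon)=\inf_\pi B_\pi(\epsilon).$$
The *price* of a split and the optimal price are
$$\mathcal P(\pi)=\sup_{0<\epsilon\le1/2}\frac{B_\pi(\epsilon)}{B_*(\epsilon)},\qquad \mathcal P_*=\inf_\pi\mathcal P(\pi).$$
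The protocol may depend on $\epsilon$. Only the split is reused.

We say that $\nu\in\mathbb R_{\ge0}^n$ *serves* $\epsilon$ if $B_*(\epsilon)\nu$ attains $\epsilon$. Thus $\mathcal P_*$ is the infimum of the mass $\sum_i\nu_i$ over vectors that serve every $\epsilon\le1/2$.

**Schedules:** An *$m$-phase schedule* is a split-valued function $\pi(u)$ of the traffic $u\ge0$ spent so far, constant on each of at most $m$ intervals. Its price is defined as above, with $B\pi$ replaced by $\int_0^B\pi(u)\,du$.

## III. Motivating Examples

This section is informal, and no proof depends on it.

**One large worker:** The motivating experiment of [1] gives half the data to one worker and divides the rest equally. A constant error requires only constant total traffic, and a constant fraction of that traffic must come from the large worker. The two-thirds rule gives it a share of only $1/(1+(n-1)^{1/3})$.

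**A few small workers:** At very fine accuracy, every worker must send about $\frac12\ln(1/\epsilon)$ nats per coordinate. If almost all workers are $S$ times larger than the remaining few, the two-thirds rule underfunds those few by a factor of about $S^{2/3}$.

**Many sizes:** Averaging the proportional and uniform splits repairs both examples. Now suppose that tier $j$ has $2^j$ workers of weight about $4^{-j}$. Error $8^{-j}$ costs about $2^j$ in total, and the tiers near $j$ need a constant fraction of this amount. There are about $\log_2n$ tiers, so a static split must underfund most of them by a logarithmic factor.

## IV. Theoretical Analysis

This section answers the following question: **How much traffic must be lost when one split is used for all accuracies?** We state the results in Secs. IV-B to IV-D and prove them in Secs. IV-E to IV-G.

### A. Regularity assumptions

Each $f_i$ has an $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\|\nabla f_i(\mathbf 0)\|\le G$. These constants are public, and $\kappa=L/\mu$. The *error* of a protocol is the supremum of
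$$2\mu\big(\mathbb Ef(\hat{\mathbf x})-f(\mathbf x^*)\big)/G^2$$
over all such instances. By scaling, only $\kappa$ matters.

Our lower bounds use the instances
$$f_i(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2-\langle\mathbf g_i,\mathbf x\rangle,\qquad\|\mathbf g_i\|\le G.\tag{1}$$
They satisfy $\|\nabla f_i-\nabla f\|\le2G$, and hence the bounded-heterogeneity assumption of [1]. Their error is $\mathbb E\|\mu\hat{\mathbf x}-\sum_ip_i\mathbf g_i\|^2/G^2$.

When $\kappa=1$, every instance has this form up to additive constants. Indeed, the convex functions $\frac\mu2\|\cdot\|^2-f_i$ then have a concave weighted sum, so each is affine. Thus $\kappa=1$ is exactly weighted gradient aggregation.

### B. The price of static ratios

For $c>0$, define
$$r_i(c)=\operatorname{arsinh}(cp_i),\qquad R(c)=\sum_ir_i(c),\qquad q_c(i)=\frac{r_i(c)}{R(c)}.$$
The splits $q_c$ move from $p$ to the uniform split as $c$ grows. Put
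$$\psi_i=\sup_{c>0}q_c(i),\qquad\Psi=\sum_i\psi_i.$$
We call $\pi^{\rm env}=\psi/\Psi$ the *envelope split*. Let $C_1=1$, and let $C_\kappa=3\cdot10^4\kappa^7$ for $\kappa>1$. We have not optimized these constants.

**Theorem 1** (Price for every profile). For all weights and all $\kappa\ge1$,
$$\frac{\Psi}{4000\,C_\kappa}\le\mathcal P_*\le\mathcal P(\pi^{\rm env})\le8C_\kappa\Psi.$$
For $\kappa=1$, we also have $\mathcal P_*\le\Psi+\mathcal O(1)$, with an absolute constant.

**Theorem 2** (Worst-case price). Every profile satisfies
$$\Psi\le\min\Big\{H_n,\ 1+\tfrac14\ln S,\ \frac1{np_n}\Big\}.$$
For $\kappa=1$, the supremum of $\mathcal P_*$ over profiles with $n$ workers lies between $H_n$ and $H_n+\mathcal O(1)$. For fixed $\kappa$, its supremum over profiles with at most $n$ workers and skew ratio at most $S$ is $\Theta(1+\ln\min\{n,S\})$.

### C. DAGC and other volume rules

**Theorem 3** (Volume rules). Fix $\kappa$. Consider the worst case over profiles with any number of workers and data volumes in $[1,S]$.

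- If $\pi_i$ is proportional to a fixed positive function of worker $i$'s volume, the price is $\Omega(\sqrt S)$.
- If $\pi_i\propto p_i^\alpha$ with $0\le\alpha\le1$, the price is $\Theta(S^{\max\{\alpha,1-\alpha\}})$.
- The split returned by DAGC has price $\Omega(S^{2/3})$.

The envelope split escapes the first bound because $\psi_i$ depends on the whole profile.

### D. Changing the ratios during training

**Theorem 4** (Schedules). Fix $\kappa$. For every profile and every $m\ge1$, the optimal price of an $m$-phase schedule is $\Theta(1+\Psi/m)$.

### E. Budgets needed for one accuracy

Let $\phi(b)=1/(e^{2b}-1)\le1/(2b)$ and $U(\mathbf b)=\sum_ip_i^2\phi(b_i)$. Since $\sinh r_i=cp_i$,
$$D(c):=U(\mathbf r(c))=\frac1{2c}\sum_ip_ie^{-r_i}=\frac1{4c^2}\sum_i(1-e^{-2r_i}).\tag{2}$$
The function $D$ decreases continuously from $\infty$ to $0$. For $K\ge1$, equation (2) and the concavity of $\operatorname{arsinh}$ give
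$$R(Kc)\le KR(c),\quad D(Kc)\le\frac{D(c)}K,\quad R\le c\le\frac1{2D},\quad4c^2D\le2R.\tag{3}$$

The first lemma uses the conditional-independence technique from converses for the Gaussian CEO problem [11], [12].

**Lemma 1.** If $\mathbf b$ attains $\epsilon$, then for all $k_1,\dots,k_n\ge0$,
$$\sum_i\big[(p_i+k_i)^2e^{-2b_i}-k_i^2\big]\le\epsilon+2\sqrt\epsilon\,\max_ik_i.\tag{4}$$

*Proof.* Let $k=\max_i k_i$ and $z>0$. Take independent $\mathbf u,\mathbf w_1,\dots,\mathbf w_n\sim\mathcal N(0,I/d)$, and set
$$\mathbf g_i=\mathbf w_i+\frac{k_i}z\mathbf u,\qquad\mathbf y=\sum_ip_i\mathbf g_i,\qquad\mathbf v=\sum_ik_i\mathbf w_i-z\mathbf u.$$
Use $\mu=1$ and $G^2=1+k^2/z^2$. Each worker projects $\mathbf g_i$ onto the ball of radius $G$ and runs the protocol on (1). The projection changes $\mathbf g_i$ by $o(1)$ in mean square. Hence $\mathbb E\|\mathbf y-\hat{\mathbf x}\|^2\le G^2\epsilon+o(1)$.

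The Gaussian vector $\mathbf v$ is uncorrelated with every $\mathbf g_i$. It is therefore independent of the inputs and the transcript, so
$$\mathbb E\|\mathbf y+\mathbf v-\hat{\mathbf x}\|^2\le G^2\epsilon+z^2+\sum_ik_i^2+o(1).\tag{5}$$

Given the public randomness, the probability of a sequence of uploaded bits is a product of functions of the individual inputs. Thus the $\mathbf w_i$ are independent given $(\mathbf u,\Pi)$. Also, $\mathbf y+\mathbf v-\hat{\mathbf x}$ equals $\sum_i(p_i+k_i)\mathbf w_i$ plus a function of $(\mathbf u,\Pi)$. The left side of (5) is therefore at least
$$\sum_i(p_i+k_i)^2\,\mathbb E\big\|\mathbf w_i-\mathbb E[\mathbf w_i\mid\mathbf u,\Pi]\big\|^2\ge\sum_i(p_i+k_i)^2e^{-2I(\mathbf w_i;\mathbf u,\Pi)/d},$$
by the Gaussian rate-distortion bound.

Let $Z_i$ collect $\mathbf u$, the other $\mathbf w_j$, and all protocol randomness except worker $i$'s private randomness. It is independent of $\mathbf w_i$. Given $Z_i$, the protocol tree branches only at worker $i$'s bits. Hence
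$$I(\mathbf w_i;\mathbf u,\Pi)\le H(\Pi\mid Z_i)\le(b_i+o(1))d.$$
Letting $d\to\infty$ bounds the left side of (4) by $\epsilon+k^2\epsilon/z^2+z^2$. Take the infimum over $z$. ∎

Taking all $k_i=0$ gives
$$b_i\ge\tfrac12\ln(p_i^2/\epsilon).\tag{6}$$
One worker can simulate $n$ workers with identical objectives. So (6), applied with $n=1$, gives $B_*(\epsilon)\ge\frac12\ln(1/\epsilon)>\frac13$ for $\epsilon\le\frac12$.

Next take $k_i=e^{-r_i(c)}/(2c)$ on a set $A$, and $k_i=0$ elsewhere. On $A$ we have $p_i+k_i=e^{r_i}/(2c)$. Dropping the nonnegative terms outside $A$ yields
$$\sum_{i\in A}\big(e^{2(r_i-b_i)}-e^{-2r_i}\big)\le E+2\sqrt E,\qquad E=4c^2\epsilon.\tag{7}$$
Apply this to all workers with $\epsilon=D(c)$, using $e^t\ge1+t$, (2) and (3). We obtain
$$B_*(D(c))\ge R(c)-\sqrt{2R(c)}.\tag{8}$$
Since $\sqrt{2R}\le R/2+1$ and $B_*>1/3$, it follows that
$$R(c)\le8B_*(D(c))\qquad\text{whenever }D(c)\le\tfrac12.\tag{9}$$

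For the upper bounds we use channel simulation by rejection sampling, a standard method [13].

**Lemma 2.** Fix $b>0$. Suppose a worker holds $\mathbf v$, and a positive bound $M\ge\|\mathbf v\|$ is public. With $(b+o(1))d$ nats, it can deliver a vector whose law is within total variation $o(1)$ of $\mathcal N(\mathbf v,M^2\phi(b)I/d)$, uniformly in $\mathbf v$ and $M$.

*Proof.* Scale so that $M^2=d$. Let $P$ and $Q$ be the densities of $\mathcal N(\mathbf v,\phi(b)I)$ and $\mathcal N(0,(1+\phi(b))I)$. Under $P$, the variable $\ln(P/Q)$ has mean at most $bd$ and variance $\mathcal O(d)$. With $T=\exp(bd+d^{2/3})$, Chebyshev's inequality gives $\alpha:=\int\min\{P,TQ\}=1-o(1)$.

Draw $\lceil dT\rceil$ public samples from $Q$. The worker accepts each with probability $\min\{1,P/(TQ)\}$ and sends the first accepted index. All samples are rejected with probability at most $e^{-\alpha d}$. Otherwise the chosen sample has density $\min\{P,TQ\}/\alpha$, which is within total variation $1-\alpha$ of $P$. ∎

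**Lemma 3.** For $\kappa=1$, every positive $\mathbf b$ attains $U(\mathbf b)$. For every $\kappa$, if $D(c)\le1/2$, then $C_\kappa\mathbf r(c)$ attains $D(c)$.

*Proof.* We project the output onto the ball of radius $G/\mu$, which contains $\mathbf x^*$. This does not increase its distance to $\mathbf x^*$, and it bounds the error. Events of probability $o(1)$ are then negligible. We may therefore treat any fixed number of uses of Lemma 2 as exact Gaussian channels with independent noise.

For $\kappa=1$, each worker sends $\mathbf g_i$ with $M=G$. The server divides the weighted sum of the received vectors by $\mu$, which gives error $U(\mathbf b)$.

For $\kappa>1$, scale to $L=G=1$. Write $D=D(c)$ and set
$$\Lambda=\ln\frac1D,\quad T=\Big\lceil\kappa\ln\frac\kappa D\Big\rceil,\quad a_t=e^{-t/(2\kappa)},\quad\tau_t=\frac1T+\frac D{\kappa a_t^2},\quad K=10^4\kappa^6.$$
Then $T\le3\kappa^2\Lambda$, $\kappa a_T^2\le D$, and $\sum_{t<T}\tau_t\le3\kappa$. We run Algorithm 1, which compresses gradient differences as in DIANA [14].

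> **Algorithm 1: Training with the split $q_c$**
>
> Initialize $\mathbf x_0=\mathbf 0$ and public vectors $\mathbf h_i=\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. Worker $i$ forms $\mathbf v_i=\nabla f_i(\mathbf x_t)-\mathbf h_i$. It announces $M_{i,t}$, the norm of $\mathbf v_i$ rounded up to a positive multiple of $1/d$.
> 2. It sends $\mathbf v_i$ by Lemma 2 with budget $b_{i,t}=K\tau_tr_i(c)$. Call the result $\hat{\mathbf v}_i$.
> 3. The server sets $\mathbf x_{t+1}=\mathbf x_t-\sum_ip_i(\mathbf h_i+\hat{\mathbf v}_i)$.
> 4. Each $\mathbf h_i$ is increased by $(1-e^{-2b_{i,t}})\hat{\mathbf v}_i$.
>
> Return the projection of $\mathbf x_T$.

The run is aborted if some $M_{i,t}$ exceeds $d$. The moment bounds below show that this has probability $o(1)$. The announcements then cost $\mathcal O(\log d)$ bits, and worker $i$ has total budget at most $3\kappa Kr_i=C_\kappa r_i$. The uploads follow the same split in every step.

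Write $\|\cdot\|_{L^2}$ for the root mean square norm. We prove $\|\mathbf x_t-\mathbf x^*\|_{L^2}\le\kappa a_t$ by induction. It holds at $t=0$; suppose it holds up to time $t$.

After update 4 of step $s$, the vector $\nabla f_i(\mathbf x_s)-\mathbf h_i$ has conditional second moment at most
$$M_{i,s}^2\big[e^{-4b_{i,s}}+(1-e^{-2b_{i,s}})^2\phi(b_{i,s})\big]=e^{-2b_{i,s}}M_{i,s}^2.$$
Put $\theta_i=Kr_i/T\le b_{i,s}$. For $s<t$ and large $d$, smoothness gives
$$\|M_{i,s+1}\|_{L^2}\le e^{-\theta_i}\|M_{i,s}\|_{L^2}+2\kappa a_s+\tfrac1d\le e^{-\theta_i}\|M_{i,s}\|_{L^2}+4\kappa a_{s+1}.$$
Consequently,
$$\|M_{i,t}\|_{L^2}\le4\kappa\sum_{s=0}^te^{-\theta_i(t-s)}a_s\le20\kappa^2\max\{a_t,e^{-\theta_it/4}\}.$$
For the last inequality, sum the geometric series directly if $\theta_i\ge1/\kappa$. Otherwise, first replace $\theta_i$ by $\theta_i/4$.

Let $V(u)=\sum_ip_i^2e^{-2r_iu}/r_i$. The noise in update 3 has second moment at most
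$$\frac{200\kappa^4}{K\tau_t}\Big[a_t^2V(0)+V\Big(\frac{Kt}{4T}\Big)\Big].\tag{10}$$
By (2), $D\ge e^{-2\operatorname{arsinh}c}$. Thus $r_i\ge p_i\operatorname{arsinh}c\ge p_i\Lambda/2$, and $V(0)\le2/\Lambda$. Also,
$$V(1)=\sum_i\frac{(1-e^{-2r_i})^2}{4c^2r_i}\le2D.$$
The function $V$ is decreasing and log-convex, and $\Lambda D\le e^{-\Lambda/2}$. Hence
$$V(u)\le\frac2\Lambda e^{-\Lambda u/2}+2D\qquad(u\ge0).$$
The bracket in (10) is therefore at most $4a_t^2/\Lambda+2D\le12\kappa^2a_t^2\tau_t$. So (10) is at most $a_t^2/4$.

An exact gradient step contracts distances by $1-1/\kappa$. This gives
$$\|\mathbf x_{t+1}-\mathbf x^*\|_{L^2}\le(\kappa-\tfrac12)a_t\le\kappa a_{t+1},$$
which completes the induction. The final error is at most $\kappa a_T^2\le D$. ∎

Lemma 3 and (9) give two facts that we use repeatedly. Whenever $D(c)\le1/2$,
$$B_*(D(c))\le C_\kappa R(c),\qquad\text{and}\qquad8C_\kappa q_c\text{ serves }D(c).\tag{11}$$

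### F. Proof of Theorem 1

Define the *core* of $q_c$ by
$$I(c)=\Big\{j:\ \sum_{i\le j}q_c(i)\ge\tfrac14\ \text{ and }\ \sum_{i\ge j}q_c(i)\ge\tfrac14\Big\}.$$
It is an interval of workers with $q_c$-mass at least $1/2$. Let $N\ge1$ be the largest number of pairwise disjoint cores among parameters with $R(c)\ge1$. For $J\subseteq(0,\infty)$, write $\Psi(J)=\sum_i\sup_{c\in J}q_c(i)$.

**Lemma 4.** The half-line $(0,\infty)$ can be partitioned into at most $N+1$ intervals $J$ with $\Psi(J)\le8$. Moreover, $N/2\le\Psi\le10N$.

*Proof.* The logarithmic derivative
$$\chi_i:=\frac{d\ln r_i}{d\ln c}=\frac{\tanh r_i}{r_i}$$
is nondecreasing in $i$. Thus $q_{c'}(i)/q_c(i)$ is nondecreasing in $i$ whenever $c\le c'$.

Suppose $j\in I(c^-)\cap I(c^+)$ and $c^-\le c\le c^+$. For $l\le j\le i$, we have
$$q_c(i)\,q_{c^+}(l)\le q_{c^+}(i)\,q_c(l).$$
Summing over $l\le j$ gives $q_c(i)\le4q_{c^+}(i)$. Symmetrically, $q_c(i)\le4q_{c^-}(i)$ for $i\le j$. Hence $\Psi([c^-,c^+])\le8$. By taking limits, $\Psi(J_j)\le8$, where $J_j$ is the convex hull of $\{c:j\in I(c)\}$.

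Among the cores with $R(c)\ge1$, repeatedly choose one with the smallest right endpoint $j$ and discard all cores containing $j$. The chosen cores are disjoint, so this takes at most $N$ steps. The corresponding intervals $J_j$ cover $\{c:R(c)\ge1\}$.

If $R(c)<1$, then $cp_i=\sinh r_i\le2r_i$ for all $i$. Thus $c\le2R(c)$ and $q_c(i)\le2p_i$. The remaining interval therefore has $\Psi(J)\le2$.

Trimming this cover gives the partition and the bound $\Psi\le8N+2\le10N$. Finally, each of the $N$ disjoint cores has $\psi$-mass at least $1/2$. ∎

*Lower bound.* Suppose $\nu$ serves every $\epsilon\le1/2$. Fix $c$ with $R=R(c)\ge1$, and put $\epsilon=D(50c)$. By (3) and (11), the budgets $\mathbf b=50C_\kappa R\,\nu$ attain $\epsilon$. Also, $E=4c^2\epsilon\le R/25$.

Let $A=\{i:b_i\le r_i(c)/2\}$. Each summand of (7) is then at least $e^{r_i}-e^{-r_i}\ge2r_i$. Hence
$$2R\,q_c(A)\le\frac R{25}+\frac{2\sqrt R}5<\frac R2.$$
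Thus $I(c)\setminus A$ has $q_c$-mass at least $1/4$. On this set, $\nu_i>q_c(i)/(100C_\kappa)$.

Every such core therefore has $\nu$-mass at least $1/(400C_\kappa)$. Summing over $N$ disjoint cores and using Lemma 4 gives
$$\sum_i\nu_i\ge\frac N{400C_\kappa}\ge\frac\Psi{4000C_\kappa}.$$

*Upper bounds.* By (11), $8C_\kappa\psi$ serves every $\epsilon\le1/2$. This proves $\mathcal P(\pi^{\rm env})\le8C_\kappa\Psi$.

For $\kappa=1$, let $\nu_i=\sup_c r_i(c)/B_*(D(c))$, where $c$ ranges over $D(c)\le1/2$. By Lemma 3, this vector serves every target. Equations (8) and (9) give $1/B_*\le1/R+12R^{-3/2}$, so
$$\nu_i\le\psi_i+12\sup_c\frac{r_i(c)}{R(c)^{3/2}}.$$
Here $R\ge B_*>1/3$. Each $r_i$ is increasing in $c$. On the range $2^j/3\le R\le2^{j+1}/3$, the suprema in the last term therefore sum to at most $2\sqrt3\cdot2^{-j/2}$. Summing over $j\ge0$ gives $\sum_i\nu_i\le\Psi+\mathcal O(1)$. ∎

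### G. Proof of Theorems 2, 3, 4

*Theorem 2.* Since $q_c(i)$ is nonincreasing in $i$, we have $\psi_i\le1/i$. Concavity gives $q_c(i)\le r_i/(nr_n)\le p_i/(np_n)$. These prove two of the bounds on $\Psi$.

For the remaining bound, let $\bar\chi=\sum_iq_c(i)\chi_i$. Then
$$\sum_i\Big(\frac{dq_c(i)}{d\ln c}\Big)_+=\frac12\sum_iq_c(i)|\chi_i-\bar\chi|\le\frac{\chi_n-\chi_1}4.$$
As $c$ runs from $0$ to $\infty$, the split $q_c$ starts at $p$, and $r_n/r_1$ rises from $1/S$ to $1$. Integration gives $\Psi\le1+\frac14\ln S$. The upper bounds on the price now follow from Theorem 1.

For the lower bound $H_n$, take $\kappa=1$ and $p_i\propto\exp(-T^{2i})$, and let $T\to\infty$. Put $\epsilon_j=\exp(-2T^{2j+1})$. Give budget $T^{2j+1}+1$ to each of the first $j$ workers and budget $1$ to the others. For large $T$ this has $U\le\epsilon_j$, so
$$B_*(\epsilon_j)\le(j+o(1))T^{2j+1}.$$
By (6), worker $j$ needs at least $(1-o(1))T^{2j+1}$. Any $\nu$ serving $\epsilon_j$ thus has $\nu_j\ge(1-o(1))/j$. Sum over $j$.

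For the last claim, take $n'=\lfloor\min\{n,\sqrt S\}\rfloor$ workers with $p_i\propto i^{-2}$. The case $s=2$ of Theorem 5, whose proof does not use this claim, and Theorem 1 give $\Psi=\Omega(1+\ln n')$. Theorem 1 transfers this lower bound to every fixed $\kappa$. ∎

*Theorem 3.* We first show that every split satisfies
$$\mathcal P(\pi)\ge\frac1{C_\kappa}\max\Big\{\frac1{n\pi_n},\ \frac{p_1^2}{4\pi_1}\Big\}.\tag{12}$$
As $\epsilon=D(c)\to0$, we have $R(c)\sim\frac n2\ln(1/\epsilon)$. Combining (11) with (6) for worker $n$ gives the first term. At $\epsilon=p_1^2/e^2$, equation (6) gives $B_\pi\ge1/\pi_1$, while (3) and (11) give $B_*\le C_\kappa/(2\epsilon)$. This proves the second term.

Suppose a rule gives a worker of volume $S$ exactly $t$ times the share of a worker of volume $1$. Consider two profiles.

- With two workers of volume $1$ and $n-2$ of volume $S$, we have $1/(n\pi_n)\to t$ as $n\to\infty$.
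- With one worker of volume $S$ and $\lfloor S\rfloor$ of volume $1$, we have $p_1\ge1/2$ and $\pi_1\le2t/S$.

The worst price is thus $\Omega(\max\{t,S/t\})$, which proves the first two lower bounds.

DAGC follows the two-thirds rule on all workers but one, and gives that worker the smallest ratio among the others [1, Theorem 4]. On the first profile it therefore still has $1/(n\pi_n)\to S^{2/3}$.

For the upper bound on a power rule, note that $1\le r_i/r_j\le p_i/p_j$ for $i\le j$. Any two of the numbers $q_c(i)/\pi_i$ thus differ by a factor of at most $S^{\max\{\alpha,1-\alpha\}}$. One of them is at most $1$. Hence $q_c\le S^{\max\{\alpha,1-\alpha\}}\pi$, and (11) applies. ∎

*Theorem 4.* Suppose a schedule uses the splits $\pi^1,\dots,\pi^m$ and has price less than $\rho$. Then $\rho\sum_l\pi^l$ serves every target, so $\rho\ge\mathcal P_*/m$. Every price is also at least $1$. Theorem 1 now gives the lower bound.

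For the upper bound, merge consecutive intervals from Lemma 4 into at most $m$ intervals $J$, each with
$$\Psi(J)\le W:=8\lceil(N+1)/m\rceil=\mathcal O(1+\Psi/m).$$
Assign to $J$ the split $i\mapsto\sup_{c\in J}q_c(i)/\Psi(J)$. Let $F=2WC_\kappa$. At traffic $u$, use the split of the interval containing the solution $c'$ of $R(c')=u/F$.

Fix a target $D(c)\le1/2$. Throughout $FR(c)\le u\le2FR(c)$, worker $i$ has share at least
$$\frac{q_{c'}(i)}W\ge\frac{r_i(c)}{2WR(c)}.$$
It receives at least $C_\kappa r_i(c)$ during this period. By Lemma 3 and (9), the price is at most $16F$. ∎

## V. Evaluation on Power-Law Worker Sizes

This evaluation is analytical. It shows that ordinary heavy-tailed profiles already have unbounded price.

**Theorem 5** (Power laws). Let $\kappa=1$ and $p_i\propto i^{-s}$, with $s\ge0$ fixed. As $n\to\infty$,
$$\mathcal P_*=\begin{cases}\Theta(1),&s<1,\\ (\tfrac12+o(1))\ln\ln n,&s=1,\\ (\lambda_s+o(1))\ln n,&s>1,\end{cases}\qquad
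\lambda_s=\left(\frac{\Gamma(2s)\,\zeta(2s-1)}{\mathrm B\big(\frac1{2s},1-\frac1s\big)^{2s}}\right)^{\frac1{2s-1}}.$$
Here $\Gamma$, $\mathrm B$ and $\zeta$ are the gamma, beta and Riemann zeta functions.

For example, $\lambda_2\approx0.212$. By Theorem 1, the same orders hold for every fixed $\kappa$. Under Zipf's law ($s=1$), DAGC has $\pi_1=\mathcal O(n^{-1/3})$. By (12) its price is $\Omega(n^{1/3}/\ln^2n)$, whereas the optimum is doubly logarithmic.

### A. Reduction to the middle range

For $s<1$, we have $\Psi\le1/(np_n)\le1/(1-s)$, and Theorem 1 applies.

For $s\ge1$, use the unnormalized weights $p_i=i^{-s}$. This rescales the errors and $c$, and leaves (2), (4), (8) and Lemma 3 for $\kappa=1$ in the same form. By (3), every parameter with $R\ge1$ corresponds to an admissible target.

Write $2c=a^s$, and fix a constant $a_0$.

- For $a\le a_0$, all $cp_i$ are bounded, so $q_c$ is at most a constant times the normalized weights.
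- For $a\ge n/a_0$, we have $r_n=\Omega(1)$ and $r_i\le r_n+s\ln(n/i)$. Hence $q_c(i)=\mathcal O((1+\ln(n/i))/n)$.

By (11), a vector of mass $\mathcal O(1)$ serves both ranges. The upper bounds therefore only need to treat $a_0\le a\le n/a_0$.

### B. The case $s>1$

Put $\beta=2s-1$ and $\mathrm B_s=\mathrm B(\frac1{2s},1-\frac1s)$. Let $a\to\infty$ and $n/a\to\infty$. We approximate the sums in $R$ and (2) by integrals in $y=i/a=(2\sinh r)^{-1/s}$. Integrating by parts and substituting $t=e^{-2r}$ gives
$$\frac Ra\to\frac12\int_0^1t^{\frac1{2s}-1}(1-t)^{-\frac1s}dt=\frac{\mathrm B_s}2,\qquad
a^\beta D\to\int_0^1t^{\frac1{2s}}(1-t)^{-\frac1s}dt=\frac{\mathrm B_s}\beta.$$
By (8) and (11), $B_*(D)\sim R$. For the budgets $b_i=\lambda R/i$,
$$U(\mathbf b)\sim(\lambda R)^{-\beta}\int_0^\infty\frac{t^{\beta-1}\,dt}{e^{2t}-1}=\frac{\Gamma(\beta)\zeta(\beta)}{(2\lambda R)^\beta}\sim\Big(\frac{\lambda_s}\lambda\Big)^\beta D.\tag{13}$$
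Thus, for any $\lambda>\lambda_s$, the vector $\nu_i=\lambda/i$ serves the middle range once $a_0$ is large. This proves the upper bound.

Conversely, suppose $\nu$ serves every target. Then $R\nu$ attains $D$. Put $x=\lambda_sR$ and $b_i^0=x/i$, and apply (4) with $k_i=p_i\phi(b_i^0)$.

The $i$-th summand of (4) is convex in $b_i$. At $b_i^0$, its value is $p_i^2\phi(b_i^0)$ and its derivative is $p_i^2\phi'(b_i^0)$. Therefore
$$U(\mathbf b^0)+\sum_ip_i^2|\phi'(b_i^0)|\,(b_i^0-R\nu_i)\le D+2\sqrt D\max_ik_i.$$
Here $U(\mathbf b^0)\sim D=\Theta(x^{-\beta})$ by (13), and $\max_ik_i=\mathcal O(x^{-s})=o(\sqrt D)$.

Let $w(t)=t^{2s}|\phi'(t)|$, and multiply the inequality by $x^\beta$. For each $\eta>0$, there is an $x_0$ independent of $n$ such that
$$\sum_iw(x/i)\Big(\frac1i-\frac{\nu_i}{\lambda_s}\Big)\le\eta\qquad(x_0\le x\le n/x_0).$$
Integrate over this range against $dx/x$. The integral $W=\int_0^\infty w(t)\,dt/t$ is finite because $s>1$. The integral of $w(x/i)$ is at most $W$, and it tends to $W$ as $i$ and $n/i$ grow. Hence
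$$\frac W{\lambda_s}\sum_i\nu_i\ge(W-\eta-o(1))\ln n.$$
Letting $\eta\to0$ proves the lower bound.

### C. The case $s=1$

Put $\ell=\ln(n/a)$ and $\ell_i=1+\ln(n/i)$. For $1\le a\le n$, splitting the sums at $i=a$ gives $R=a\ell/2+\mathcal O(a)$ and $a^2D=a\ell+\mathcal O(a)$. Thus, uniformly as $\ell\to\infty$,
$$B_*(D)\sim R,\qquad D\sim\frac\ell a\sim\frac{\ell^2}{2R}.$$

For the upper bound, fix $\lambda>1/2$ and take $b_i=\lambda R/(i\ell_i)$. The workers $i>a$ contribute at most
$$\sum_{i>a}\frac{\ell_i}{2\lambda Ri}\sim\frac D{2\lambda}$$
to $U(\mathbf b)$. For $i\le a$, we have $\ell_i\le2\ell\sqrt{a/i}$, so $b_i=\Omega(\sqrt{a/i})$. Since $\phi(b)=\mathcal O(b^{-4})$, these workers contribute $\mathcal O(1/a)=o(D)$.

Hence, for every $\lambda>1/2$, the vector $\nu_i=\lambda/(i\ell_i)$ serves the middle range once $a_0$ is large. Its mass is $(\lambda+o(1))\ln\ln n$.

For the lower bound, suppose $\nu$ serves every target. Apply (4) to $\mathbf b=R\nu$, with $k_i=\ell_i/R$ on $A=\{i\ge a\ell^2\}$ and $k_i=0$ elsewhere. On $A$ we have $\ell_i\le\ell$ and $p_i/k_i=\mathcal O(1/\ell)$. Each summand on $A$ is at least $2p_ik_i-2b_i(p_i+k_i)^2$.

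Also, $\sum_A2p_ik_i\sim\ell^2/R$ and $\max_ik_i=o(\sqrt D)$. It follows that, for each $\eta>0$, there is an $\ell_0$ independent of $n$ such that
$$\sum_{i:\,\ell_i\le\ell}\nu_i\ell_i^2\ge(1-\eta)\frac{\ell^2}4\qquad(\ell_0\le\ell\le\ln n).$$
Integrate against $2\ell^{-3}d\ell$. The left side becomes at most $\sum_i\nu_i$, and the right side becomes $\frac{1-\eta}2(\ln\ln n-\ln\ell_0)$. This completes the proof of Theorem 5. ∎

Both lower bounds use only targets with $B_*=\mathcal O(n)$. The loss thus appears at a bounded average number of bits per worker and coordinate.

## VI. Related Works

**Data-aware methods:** The closest works are DAGC [1] and its extension to absolute compressors [2]. Both minimize upper bounds for D-EF-SGD. Konečný and Richtárik [7] optimize randomized encoders for a given budget, and Yang et al. [8] optimize a Berger–Tung inner bound for weighted aggregation. Dubey and Huo [9] study optimal bandwidth allocation in federated distillation. Cai and Wei [10] show that, for a univariate Gaussian mean, the split does not affect the minimax rate if each machine sends at least one bit. We know of no earlier characterization of the loss from reusing one split across accuracies with unequal weights.

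**Communication lower bounds:** Suresh et al. [3] determine the order of the equal-weight aggregation error at low budgets. Alistarh and Korhonen [4] bound the total number of bits needed for distributed optimization. Huang et al. [5] give round lower bounds for classes of compressors, and Berg Thomsen et al. [6] give tight analyses of error-feedback algorithms. Theorem 1 additionally needs to identify which workers must transmit at each accuracy, and to show that these requirements conflict.

**Techniques:** Lemmas 1–3 adapt established ideas from CEO converses [11], [12], channel simulation [13] and gradient-difference compression [14]. Normalizing the envelope of a family of distributions is Shtarkov's construction in universal coding [15]. Logarithmic losses for serving many objectives with one allocation also occur in simultaneous optimization [16]. Our contribution is to show that this envelope governs the price for every profile and all protocols, and to evaluate that price.

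## VII. Conclusion

For smooth, strongly convex problems with fixed condition number and exact gradients, in the limit of large dimension, the price of static ratios is $\Theta(\Psi)$. The envelope split reduces the worst-case loss from $\Omega(S^{2/3})$ for DAGC to $\mathcal O(1+\log S)$. No static split improves this order, and removing the loss takes $\Theta(\Psi)$ phases. We have not determined the best dependence on $\kappa$ or the effect of gradient noise. The encoders in our upper bounds are also not computationally efficient.
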